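\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb T}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Quasidiagonalizing projections]{Quasidiagonalizing projections for Toeplitz and band operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct asymptotically commuting finite rank projections for every quasidiagonal Toeplitz operator with continuous scalar symbol, answering a question of N.~P.~Brown. Once $\varepsilon$ exceeds a fixed multiple of the oscillation of the symbol at scale $1/n$, the least rank of an $\varepsilon$-commuting projection containing the first $n$ basis vectors is comparable to $n+A/\varepsilon^2$. Here $A$ is the area, counted with multiplicity, enclosed by an $n$-gon inscribed in the symbol curve. Sharp worst-case rates for H\"older symbols follow, with a change of behavior at exponent $1/2$. We also show that for every quasidiagonal band operator of norm at most one, rank $n+\Delta$ suffices, where $\Delta$ depends only on $\varepsilon$ and the band width. The proof gives no value for $\Delta$, which must grow at least exponentially in $1/\varepsilon$.
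\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

This paper grew out of two questions in \cite[Section 7]{brown}. Following Halmos \cite{halmos}, an operator $T$ on a separable Hilbert space is {\em quasidiagonal} if $\|[P_k,T]\|\to0$ for some finite rank orthogonal projections $P_k$ tending strongly to the identity. Brown showed that the finite sections $P_kTP_k$ then have good convergence properties, and that the norms $\|[P_k,T]\|$ give error bounds. He went on to ask how such projections can be written down for a given quasidiagonal operator, and whether their ranks can be controlled. He treated two families of band operators, one with the canonical projections and one with Berg's technique \cite{berg}. He also singled out Toeplitz operators \cite[Remark 7.5]{brown}. By the Brown--Douglas--Fillmore theorem \cite{BDF}, a Toeplitz operator $T_f$ with continuous scalar symbol is quasidiagonal exactly when $f$ has winding number zero about every point outside its range, but that theorem does not exhibit the projections.

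We answer both questions for these Toeplitz operators, and the second for all band operators. Let $Q_n$ be the projection onto the first $n$ basis vectors. We look for projections $P\geq Q_n$, so that $\|y-Py\|$ is under control as well as the commutator. Suppose that $T_f$ is quasidiagonal. Join the points $f(2\pi j/n)$ to form a closed polygon, and let $A_n(f)$ be the integral over the plane of the absolute value of its winding number. Our main result (Theorem \ref{thm:main}) says that
\begin{equation}\label{eq:main}
\min\{\rank P: P\geq Q_n,\ \|[P,T_f]\|\leq\varepsilon\}\ \asymp\ n+\frac{A_n(f)}{\varepsilon^2}
\end{equation}
whenever $\varepsilon\geq C\omega_f(2\pi/n)$. Here $\omega_f$ is the modulus of continuity, and all constants are absolute. The upper bound is attained by a projection which is computed from the $n$ sample values by diagonalizing explicit finite matrices.

There is a companion estimate for the number of coordinates which $P$ must involve. Together they determine the order of the smallest possible commutator, in the worst case over quasidiagonal $T_f$ with $\alpha$-H\"older constant at most one (Theorem \ref{thm:holder}):
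\[
\begin{array}{c|ccc}
 & 0<\alpha<\frac12 & \alpha=\frac12 & \frac12<\alpha\leq1\\[3pt] \hline
P\geq Q_n,\ \rank P\leq 2n\rule{0pt}{15pt} & n^{-\alpha} & (\log n/n)^{1/2} & n^{-\alpha}\\[3pt]
Q_n\leq P\leq Q_{2n} & n^{-\alpha/2} & n^{-1/4} & n^{-\alpha}
\end{array}
\]
In particular Lipschitz symbols give commutators of order $1/\rank P$, the rate obtained in \cite[Section 8]{brown} for certain periodic tridiagonal operators on $l^2(\Z)$. No nonconstant symbol admits a faster one (Proposition \ref{prop:length}).

For a quasidiagonal band operator $T$ of norm at most one, we prove that there is always a projection $P\geq Q_n$ with $\|[P,T]\|\leq\varepsilon$ and $\rank P\leq n+\Delta$, where $\Delta$ depends only on $\varepsilon$ and the band width (Theorem \ref{thm:band}). The solution of Herrero's approximation problem \cite{herrero} gives only a bound $C(T,\varepsilon)n$, with a constant depending on the operator. Our proof of this second result is not effective, and we show that $\Delta$ is at least exponential in $1/\varepsilon$.

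The closest earlier work on the Toeplitz problem is the quantitative form of the Brown--Douglas--Fillmore theorem due to Berg and Davidson \cite{BD}, which was made order-sharp by Kachkovskiy and Safarov \cite{KS}. Those theorems estimate the norm of a compact perturbation which makes an operator normal, rather than the rank or location of an almost commuting projection. The link between commutators and the area enclosed by a symbol goes back to Berger and Shaw \cite{BS} and to Helton and Howe \cite{HH}, and it lies behind our lower bounds. The main new point is the matching construction. Later work on computing spectra has largely avoided quasidiagonality by other means, such as rectangular sections; see \cite{CCL} and its references.

Section 2 fixes notation and collects the standard facts that we use. Section 3 contains the basic device, a version of Berg's technique in which a reflection takes the place of a pair of matching blocks. In Section 4 we apply it to Toeplitz operators, and in Section 5 we prove that the result cannot be improved. Section 6 turns these estimates into rates of convergence. Section 7, which is independent of Sections 3 through 6, deals with band operators.

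%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation, definitions and known results}

All projections are orthogonal, and $P^\perp=I-P$. For any operator $X$,
\[
\|[P,X]\|=\max\{\|P^\perp XP\|,\|P^\perp X^*P\|\}\leq\|X\|.
\]
The letters $C$ and $c$ denote positive absolute constants which may change from line to line, while $C_\alpha$ may depend on $\alpha$. We write $B(\lambda,r)$ for the open disc with center $\lambda$ and radius $r$.

\begin{center}
{\em Toeplitz operators and their symbols.}
\end{center}

Let $\T=\R/2\pi\Z$, with measure $d\theta/2\pi$, and let $e_k(\theta)=e^{ik\theta}$. Denote by $E_n$ the projection of $L^2(\T)$ onto the closed span of $\{e_k:k<n\}$. The Hardy space is $H^2=\ker E_0$, and $Q_n=E_n-E_0$ for $n\geq0$. Multiplication by a function $f$ is denoted $L_f$, and $T_f$ is the compression of $L_f$ to $H^2$. If $f$ is continuous and has no zeros, then $T_f$ is Fredholm, and its index is minus the winding number of $f$ about $0$ (see \cite{BoS}). If $y$ is Lipschitz, then counting matrix entries gives the Hilbert--Schmidt estimate
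\begin{equation}\label{eq:HS}
\|[E_n,L_y]\|_{HS}^2=\sum_k|k|\,|\hat y(k)|^2\leq\|y\|_2\|y'\|_2 .
\end{equation}

\begin{defn} Let $f:\T\to\C$ be continuous, $m\geq1$ and $\delta>0$.
\begin{enumerate}
\item We put $\omega_f(t)=\sup_{|\theta-\theta'|\leq t}|f(\theta)-f(\theta')|$ and $[f]_\alpha=\sup_{t>0}t^{-\alpha}\omega_f(t)$.
\item We say that $f$ {\em has no winding} if its winding number about each point of $\C\setminus f(\T)$ is zero.
\item Let $\theta_j=2\pi j/m$ and $z_j=f(\theta_j)$ for $j\in\Z/m$. The {\em inscribed polygon} $f_m$ is the function which equals $z_j$ at $\theta_j$ and is affine on each arc $[\theta_j,\theta_{j+1}]$. Its winding number about $\lambda$, defined for almost every $\lambda$, is $w_m(\lambda)$. Its {\em area} is
\[
A_m(f)=\int_\C|w_m|\,dA .
\]
\item Let $\nu(\lambda,r)$ be the number of $j\in\Z/m$ with $|z_j-\lambda|\leq r$. The {\em load} $K_m(f,\delta)$ is the infimum of all $K\geq0$ such that
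\[
\int_{B(\lambda,\delta)}|w_m|\,dA\leq K\delta^2\,\nu(\lambda,2\delta)\qquad\text{for all }\lambda\in\C .
\]
\end{enumerate}
\end{defn}

The area will govern the rank of our projections, and the load will govern the number of coordinates they involve. Suppose that $f$ has no winding and $\omega_f(2\pi/m)\leq\delta$. The straight line homotopy from $f$ to $f_m$ stays within $\delta$ of the points $z_j$, so $w_m=0$ on $B(\lambda,\delta)$ whenever $\nu(\lambda,2\delta)=0$. Since $|w_m|\leq m/2$, it follows that
\begin{equation}\label{eq:load}
K_m(f,\delta)\leq 2m .
\end{equation}

\begin{center}
{\em Two standard estimates.}
\end{center}

The first is Jackson's theorem. There is an absolute constant $C_J\geq1$ such that every continuous $f$ is uniformly within $C_J\omega_f(2\pi/m)$ of a trigonometric polynomial of degree at most $m$. The second is the following well known lemma.

\begin{lem}\label{lem:OL}
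Let $F:\R\to\R$ be smooth, with $F'$ compactly supported. There is a constant $C_F\geq1$ such that
\[
\|F(A)X-XF(B)\|\leq C_F\|AX-XB\|
\]
whenever $A$ and $B$ are self-adjoint, possibly unbounded, and $X$ is a bounded operator mapping the domain of $B$ into that of $A$.
\end{lem}

\begin{proof}
Write $F'(x)=\int e^{isx}\rho(s)\,ds$ with $\rho$ integrable. On the domain of $B$,
\[
F(A)X-XF(B)=\int\frac{e^{isA}X-Xe^{isB}}{is}\,\rho(s)\,ds .
\]
Differentiating $e^{isA}Xe^{-isB}$ gives $\|e^{isA}X-Xe^{isB}\|\leq|s|\,\|AX-XB\|$.
\end{proof}

We fix once and for all a smooth, odd, nondecreasing function $\phi$ with $\phi(x)=1$ for $x\geq1$, and we put $\psi=1-\phi^2$. Then $\psi$ is even, it vanishes for $|x|\geq1$, and $\phi^2+\psi^4\geq1/4$. We also fix the absolute constant
\[
c_0=\frac1{8C_\phi(5+2C_J)}<\frac1{50}.
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Berg's Technique with a Reflection}

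Berg's technique uses two stretches of the basis on which an operator looks the same, and rotates slowly from one into the other. For a Toeplitz operator we will instead fold a single stretch onto itself. This calls for a symmetry which reverses the order of the frequencies and almost commutes with the symbol. If the symbol is even, then $\theta\mapsto-\theta$ will do, and the construction below is a variant of the smooth projections of Coifman and Meyer \cite{CM}. The point of this section is that a purely combinatorial condition is enough.

We need to work on several circles at once. Let $S$ be a finite set, $\tau$ a permutation of $S$, and $h>0$. Join each $a\in S$ to $\tau(a)$ by an oriented segment of length $2h$. The result is a disjoint union $\Gamma$ of circles, one for each cycle of $\tau$. Let $D=-i\,d/d\theta$ on $L^2(\Gamma)$, with its usual domain $H^1(\Gamma)$. On a circle of length $\ell$ it has the simple eigenvalues $2\pi k/\ell$, $k\in\Z$.

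\begin{defn}
The {\em steps} of a labeling $v:S\to\C$ are the pairs $(v(a),v(\tau a))$, $a\in S$. We call $v$ {\em balanced} if, for all $z,z'\in\C$, the step $(z,z')$ occurs as often as the step $(z',z)$.
\end{defn}

For the rest of this section, $v$ is a balanced labeling and $G:\Gamma\to\C$ is a Lipschitz function such that
\begin{equation}\label{eq:G}
|G'|\leq\delta/h\qquad\text{and}\qquad|G(a)-v(a)|\leq\delta\quad(a\in S).
\end{equation}
In particular $|v(\tau a)-v(a)|\leq4\delta$.

\begin{lem}\label{lem:mirror}
There is a self-adjoint unitary $J$ on $L^2(\Gamma)$ which preserves the domain of $D$ and satisfies
\[
\|DJ+JD\|\leq2\pi/h,\qquad\|[J,L_G]\|\leq11\delta .
\]
\end{lem}

\begin{proof}
Pair each step $(z,z')$ having $z\neq z'$ with a step $(z',z)$, and pair the remaining steps with themselves. This defines an involution $\iota$ of $S$ such that $v\circ\iota=v\circ\tau$. The permutation $\rho=\tau\iota$ then satisfies $v\circ\rho=v$ and $\tau=\rho\iota$.

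Regard permutations as unitaries on $\C^S$, and let $V=\operatorname{diag}(v)$. Then $\rho$ commutes with $V$, and $\|[\iota,V]\|\leq4\delta$. Write $\rho=e^{iA}$, where $A$ is a self-adjoint function of $\rho$ of norm at most $\pi$, and $\iota=e^{iB}$, where $B=\frac\pi2(I-\iota)$. The path of unitaries
\[
u(t)=e^{itA/h}e^{itB/h},\qquad 0\leq t\leq h,
\]
runs from $I$ to $\tau$. It satisfies $\|u'\|\leq2\pi/h$ and
\[
\|[u(t)^*,V]\|=\|[u(t),V]\|\leq\|[B,V]\|\leq2\pi\delta .
\]

Identify $\xi\in L^2(\Gamma)$ with the pair of functions $\xi^\pm:[0,h]\to\C^S$ given by $\xi^\pm(t)_a=\xi(a\pm t)$. Then $D(\xi^+,\xi^-)=(-i(\xi^+)',i(\xi^-)')$, and the domain of $D$ consists of the pairs of $H^1$ functions with
\[
\xi^-(0)=\xi^+(0),\qquad\xi^-(h)=\tau\xi^+(h).
\]
Define
\[
J(\xi^+,\xi^-)=(u^*\xi^-,u\xi^+).
\]
This is a self-adjoint unitary. It preserves the boundary conditions because $u(0)=I$ and $u(h)=\tau$. Moreover
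\[
(DJ+JD)(\xi^+,\xi^-)=(-i(u^*)'\xi^-,iu'\xi^+),
\]
which gives the first estimate. Finally, $L_G$ is within $2\delta$ of the constant operator $V\oplus V$, so $\|[J,L_G]\|\leq4\delta+2\pi\delta$.
\end{proof}

\begin{prop}\label{prop:cut}
There is an absolute constant $C_0\geq1$ with the following property. Put $\mu=C_0/h$, and let $\Pi_0$ be the negative spectral projection of
\begin{equation}\label{eq:Sigma}
\Sigma=\phi(D/\mu)+\psi(D/\mu)\,J\,\psi(D/\mu).
\end{equation}
Then
\[
1_{(-\infty,-\mu]}(D)\leq\Pi_0\leq1_{(-\infty,\mu)}(D)\qquad\text{and}\qquad\|[\Pi_0,L_G]\|\leq C\delta .
\]
\end{prop}

\begin{proof}
Write $\Phi=\phi(D/\mu)$ and $\Psi=\psi(D/\mu)$. The self-adjoint operator $\Sigma$ equals $-I$ where $D\leq-\mu$ and $I$ where $D\geq\mu$. This proves the first assertion. Next,
\[
\Sigma^2=\Phi^2+\Psi^4+\Psi(\Phi J+J\Phi)\Psi+\Psi(J\Psi^2J-\Psi^2)\Psi .
\]
Apply Lemma \ref{lem:OL} with $A=D/\mu$, $B=-D/\mu$ and $X=J$. Since $\phi$ is odd and $\psi^2$ is even, the last two terms have total norm at most $C/(h\mu)$. Choose $C_0$ so that this is at most $1/8$. Then $\Sigma^2\geq1/9$, and therefore
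\[
\Pi_0=\tfrac12\big(I-\phi(3\Sigma)\big).
\]
By Lemma \ref{lem:OL} again, $[\Phi,L_G]$ and $[\Psi,L_G]$ have norm at most $C\|G'\|_\infty/\mu\leq C\delta$. Together with Lemma \ref{lem:mirror} this gives $\|[\Sigma,L_G]\|\leq C\delta$. One more application of Lemma \ref{lem:OL}, with $A=B=3\Sigma$, completes the proof.
\end{proof}

\begin{rem}
Paths of unitaries which almost commute with a given operator are the subject of the homotopy lemma of \cite{BEEK}. Here the balance condition allows such a path to be written down directly. The second term in \eqref{eq:Sigma} acts like the mass term which opens a gap in the spectrum of a Dirac operator.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Explicit Projections for Toeplitz Operators}

Fix a continuous function $f$, an integer $m\geq1$ and a number $\delta>0$. Until the end of the proof of Theorem \ref{thm:lower}, our standing assumption is
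\begin{equation}\label{eq:standing}
\omega_f(2\pi/m)\leq\eta,\qquad\text{where }\eta=c_0\delta .
\end{equation}

We first move the curve onto the square lattice of mesh $\eta$. Let $v_j$ be obtained from $z_j$ by rounding both coordinates down to multiples of $\eta$. The coordinates of $v_j$ and $v_{j+1}$ differ by at most $\eta$. Put $v_j'=\operatorname{Re}v_{j+1}+i\operatorname{Im}v_j$. Let $\gamma:\T\to\C$ be the loop which, during the arc $[\theta_j,\theta_{j+1}]$, travels at constant speed along the broken line $v_j,v_j',v_{j+1}$. On this arc $|\gamma-z_j|\leq3\eta$, and hence
\[
\|f-\gamma\|_\infty\leq4\eta,\qquad\|\gamma'\|_\infty\leq\eta m .
\]
For an open lattice square $q$, let $\lambda_q$ be its center, let $k(q)$ be the winding number of $\gamma$ about the points of $q$, and put $\nu_q=\nu(\lambda_q,\delta/2)$. A disc of radius $2\delta$ contains a bounded number of centers, so $\sum_q\nu_q\leq Cm$.

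\begin{lem}\label{lem:lattice}
For every lattice square $q$,
\[
\Big|\,|k(q)|-\eta^{-2}\int_q|w_m|\,dA\,\Big|\leq2\nu_q .
\]
\end{lem}

\begin{proof}
As a cycle, $\gamma-f_m$ is the sum of the closed pentagons with vertices $z_j,v_j,v_j',v_{j+1},z_{j+1}$. A pentagon winds at most twice about any point. The $j$th one lies within $3\eta$ of $z_j$, so it can wind about a point of $q$ only if $|z_j-\lambda_q|\leq4\eta\leq\delta/2$. Thus $|k(q)-w_m|\leq2\nu_q$ almost everywhere on $q$.
\end{proof}

The labeling $j\mapsto v_j$ need not be balanced. We will balance it by adding small auxiliary circles, and the next lemma provides room for them inside $L^2(\T)$. Fix a smooth real function $\chi$, supported in $[-1,1]$, with $\sum_{l\in\Z}\chi(x+l)^2=1$. Given an integer $n_1$, define
\[
\kappa(\theta)=\frac1{\sqrt m}\sum_k\chi(k/m)e^{ik\theta},\qquad
\zeta_{j,l}(\theta)=e^{i(n_1+m+2lm)\theta}\,\kappa(\theta-\theta_j)
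\]
for $j\in\Z/m$ and $l\geq0$.

\begin{lem}\label{lem:packets}
The vectors $\zeta_{j,l}$ are orthonormal, and those with $l<t$ lie in the range of $E_{n_1+2tm}-E_{n_1}$. For any finitely supported scalars $x_{j,l}$,
\[
\Big\|\sum_{j,l}x_{j,l}(f_m-z_j)\zeta_{j,l}\Big\|_2^2\leq C\eta^2\sum_{j,l}|x_{j,l}|^2,
\]
and the same holds with $f_m-z_j$ replaced by its complex conjugate.
\end{lem}

\begin{proof}
The frequencies of $\zeta_{j,l}$ lie strictly between $n_1+2lm$ and $n_1+2(l+1)m$. For fixed $l$, orthonormality follows by summing $m^{-1}\chi(k/m)^2e^{ik(\theta_{j'}-\theta_j)}$ over each residue class of $k$ modulo $m$.

Let $|\theta|$ denote the distance to $0$ in $\T$. Poisson summation gives $|\kappa(\theta)|\leq C\sqrt m\,(1+m|\theta|)^{-3}$. Since $|f_m(\theta)-z_j|\leq\eta m|\theta-\theta_j|$, we get
\[
b_j(\theta):=|f_m(\theta)-z_j|\,|\kappa(\theta-\theta_j)|\leq C\eta\sqrt m\,(1+m|\theta-\theta_j|)^{-2}.
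\]
Put $x_j(\theta)=\sum_lx_{j,l}e^{2ilm\theta}$. The squared modulus of either function to be estimated is at most
\[
\Big(\sum_jb_j|x_j|\Big)^2\leq\Big(\sum_jb_j\Big)\sum_jb_j|x_j|^2\leq C\eta\sqrt m\sum_jb_j|x_j|^2 .
\]
The function $x_j$ has period $\pi/m$. Splitting $\T$ into $2m$ periods, and bounding $b_j$ by its maximum on each, gives $\int b_j|x_j|^2\leq C\eta m^{-1/2}\|x_j\|_2^2$. The estimate follows.
\end{proof}

\begin{thm}[Existence]\label{thm:upper}
Suppose that $f$ has no winding and that \eqref{eq:standing} holds. For every $n\geq0$ the construction below gives a projection $P$ on $H^2$ with these properties:
\begin{enumerate}
\item $\|[P,T_f]\|\leq C\delta$.
\item $\rank P\leq n+C\big(m+A_m(f)/\delta^2\big)$.
\item $Q_n\leq P\leq Q_{n+\ell}$, where $\ell\leq Cm\big(1+K_m(f,\delta)\big)$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $A=A_m(f)$ and $K=K_m(f,\delta)$, which is finite by \eqref{eq:load}. Lemma \ref{lem:lattice} gives
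\begin{equation}\label{eq:k}
\sum_q|k(q)|\leq C(m+A/\delta^2),\qquad|k(q)|\leq C(1+K)\,\nu(\lambda_q,2\delta).
\end{equation}

{\em Step 1: balancing.} Let $\tau$ be a permutation with the following labeled cycles.
\begin{itemize}
\item One main cycle of length $m$, labeled $v_0,\ldots,v_{m-1}$.
\item For each $j$, a cycle of length $3$, labeled $v_j,v_j',v_{j+1}$.
\item For each $q$, exactly $|k(q)|$ cycles of length $4$, labeled by the corners of $q$. They run clockwise if $k(q)>0$ and counterclockwise if $k(q)<0$.
\end{itemize}
The closing steps of the triangles cancel the steps of the main cycle. Their other nontrivial steps are the edges of $\gamma$. The net number of times that $\gamma$ traverses an oriented lattice edge is $k(q)-k(q')$, where $q$ lies to its left and $q'$ to its right, and the squares contribute $k(q')-k(q)$. Hence the labeling is balanced.

Call the triangles and squares auxiliary, and assign an index $j$ to each of them. The $j$th triangle is assigned to $j$. The copies of $q$ are distributed as evenly as possible among the indices with $|z_j-\lambda_q|\leq2\delta$. By \eqref{eq:k} this can be done, there are at most $C(m+A/\delta^2)$ auxiliary cycles, and each index receives at most $C(1+K)$ of them. All labels of a cycle assigned to $j$ are within $3\delta$ of $z_j$.

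{\em Step 2: cutting.} Form $\Gamma$ with $h=\pi/m$, so that the main circle is $\T$. Let $G$ equal $f_m$ on $\T$, and the constant $z_j$ on each auxiliary circle assigned to $j$. Then \eqref{eq:G} holds with $3\delta$ in place of $\delta$. Let $\Pi_0$ and $\mu=C_0m/\pi$ be given by Proposition \ref{prop:cut}.

Let $\mathcal K$ be spanned by the eigenvectors of $D$ on the auxiliary circles with eigenvalue in $(-\mu,\mu)$. These circles have length at most $8h$, so each contributes a bounded number of dimensions. Every other eigenvector of $D$ on an auxiliary circle is an eigenvector of $\Pi_0$, $L_G$ and $L_G^*$. Hence $L^2(\T)\oplus\mathcal K$ reduces $\Pi_0$ and $L_G$. The restriction of $L_G$ is $X=L_{f_m}\oplus Z$, where $Z$ is diagonal. Each basis vector of $\mathcal K$ belongs to an index $j$ and has eigenvalue $z_j$, and at most $t\leq C(1+K)$ of them belong to any one index.

Put $n_1=n+2\lceil\mu\rceil$. Restrict $\Pi_0$ to $L^2(\T)\oplus\mathcal K$, and conjugate by the unitary which multiplies the first summand by $e_{n+\lceil\mu\rceil}$. This unitary commutes with $X$, so we obtain a projection $\Pi_1$ such that
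\[
E_n\oplus0\leq\Pi_1\leq E_{n_1}\oplus I,\qquad\|[\Pi_1,X]\|\leq C\delta .
\]

{\em Step 3: returning to one circle.} Let $W:\mathcal K\to L^2(\T)$ be an isometry which sends the basis vectors belonging to $j$ to distinct vectors $\zeta_{j,l}$ with $l<t$. Define $Y(\xi,x)=\xi+Wx$. Then $\|Y\|\leq\sqrt2$, and Lemma \ref{lem:packets} says that
\[
\|L_{f_m}Y-YX\|\leq C\delta,\qquad\|L_{f_m}^*Y-YX^*\|\leq C\delta .
\]
The range of $W$ is orthogonal to that of $E_{n_1}$, so $Y$ is isometric on the range of $\Pi_1$. Therefore $\Pi=Y\Pi_1Y^*$ is a projection, with
\[
E_n\leq\Pi\leq E_{n_1+2tm},\qquad\rank(\Pi-E_n)\leq2\lceil\mu\rceil+\dim\mathcal K .
\]
The commutator $[\Pi,L_{f_m}]$ is within $C\delta$ of $Y[\Pi_1,X]Y^*$, and $\|f-f_m\|_\infty\leq2\eta$. Hence $\|[\Pi,L_f]\|\leq C\delta$. Finally put $P=\Pi-E_0$. Since $\Pi$ commutes with $E_0$, the operator $[P,T_f]$ is the compression of $[\Pi,L_f]$ to $H^2$. All three assertions follow.
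\end{proof}

\begin{rem}[Computability]
The construction uses only $\delta$ and the values $z_0,\ldots,z_{m-1}$. On the spectral subspace $|D|<\mu$, the operator $\Sigma$ is a Hermitian matrix of size $O(m+A_m(f)/\delta^2)$ whose entries are integrals of exponentials. Its spectrum lies in $[-2,-\frac13]\cup[\frac13,2]$, so finding its negative spectral projection is a well conditioned problem. Changing $n$ merely translates $P-Q_n$.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Commutators and Area}

We now show that the area and the load in Theorem \ref{thm:upper} are both necessary. As in the index theory of pairs of projections \cite{ASS}, a winding number forces a certain commutator to have many singular values equal to $1$. If $P$ almost commutes with $T_f$, these can only come from nearby parts of the curve. We keep the notation of Section 4.

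\begin{lem}\label{lem:local}
Let $n\geq m$, and let $P\geq Q_n$ be a finite rank projection on $H^2$ with $\|[P,T_f]\|\leq\eta$. Put $R=P-Q_n$, and let $1_q$ be the indicator function of $\{\theta:|\gamma(\theta)-\lambda_q|<\delta/4\}$. Then, for every lattice square $q$,
\[
\|1_q\|_2^2\leq\nu_q/m\qquad\text{and}\qquad|k(q)|\leq C\nu_q+C\tr(RL_{1_q}).
\]
\end{lem}

\begin{proof}
The function $1_q$ vanishes on the $j$th arc unless $|z_j-\lambda_q|\leq\delta/4+3\eta\leq\delta/2$. This gives the first inequality.

Put $\Pi=E_0+P=E_n+R$. Choose a trigonometric polynomial $p$ of degree at most $m$ with $\|f-p\|_\infty\leq C_J\eta$. Since $n\geq m$, both $L_p$ and $L_p^*$ map the range of $\Pi^\perp$ into $H^2$. Hence $\|[\Pi,L_p]\|=\|[P,T_p]\|\leq(1+C_J)\eta$, and so
\[
\|[\Pi,L_\gamma]\|\leq(5+2C_J)\eta .
\]

Fix $q$ and write $g=\gamma-\lambda_q$, so that $|g|\geq\eta/2$. Split $u=g/|g|$ as
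\[
u=x+y,\qquad x=u\,\phi(4|g|/\delta).
\]
Because $\phi$ is odd, $L_x$ is the upper right corner of $\phi(4A/\delta)$, where $A=\left(\begin{smallmatrix}0&L_g\\L_g^*&0\end{smallmatrix}\right)$. Lemma \ref{lem:OL}, applied to $\Pi\oplus\Pi$, and the choice of $c_0$ give
\[
\|[\Pi,L_x]\|\leq4C_\phi(5+2C_J)\eta/\delta=\tfrac12 .
\]

The range of $\Pi^\perp$ has finite codimension in $H^2$. The compression of $L_u$ to it therefore has the same index as $T_u$, namely $-k(q)$. So this compression or its adjoint has a kernel of dimension at least $|k(q)|$. On that kernel $[\Pi,L_u]$, respectively $[\Pi,L_u^*]$, is isometric. Consequently $[\Pi,L_y]$, respectively $[\Pi,L_y^*]$, is bounded below there by $1/2$. In either case
\[
|k(q)|\leq4\|[\Pi,L_y]\|_{HS}^2\leq8\|[E_n,L_y]\|_{HS}^2+8\|[R,L_y]\|_{HS}^2 .
\]
We have $|y|\leq1_q$. Also $|y'|\leq Cm\,1_q$ almost everywhere, since $|g'|\leq\eta m$ and $|g|\geq\eta/2$. By \eqref{eq:HS}, the first term on the right is at most $Cm\|1_q\|_2^2\leq C\nu_q$. The second is at most $32\tr(RL_{1_q})$.
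\end{proof}

\begin{thm}[Lower Bounds]\label{thm:lower}
Assume \eqref{eq:standing}. Let $n\geq m$, and let $P\geq Q_n$ be a finite rank projection on $H^2$ with $\|[P,T_f]\|\leq c_0\delta$.
\begin{enumerate}
\item $A_m(f)/\delta^2\leq C(\rank P-n+m)$.
\item If $P\leq Q_{n+\ell}$, then $mK_m(f,\delta)\leq C(\ell+m)$.
\end{enumerate}
\end{thm}

\begin{proof}
Lemmas \ref{lem:lattice} and \ref{lem:local} give
\begin{equation}\label{eq:square}
\delta^{-2}\int_q|w_m|\,dA\leq C\nu_q+C\tr(RL_{1_q}).
\end{equation}
Since $\sum_q\nu_q\leq Cm$ and $\sum_q1_q\leq C$, summing over $q$ proves (1).

In case (2) we have $R\leq E_{n+\ell}-E_n$, so $\tr(RL_{1_q})\leq\ell\|1_q\|_2^2\leq\ell\nu_q/m$. A disc $B(\lambda,\delta)$ meets a bounded number of squares, and each of them has $\nu_q\leq\nu(\lambda,2\delta)$. Summing \eqref{eq:square} over these squares gives $K_m(f,\delta)\leq C(1+\ell/m)$.
\end{proof}

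We can now prove \eqref{eq:main}.

\begin{thm}[Rank and Area]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $f:\T\to\C$ be continuous and have no winding, let $n\geq1$, and let $\varepsilon>0$ satisfy $\varepsilon\geq C\omega_f(2\pi/n)$. Then the least rank $r$ of a projection $P\geq Q_n$ with $\|[P,T_f]\|\leq\varepsilon$ satisfies
\[
c\Big(n+\frac{A_n(f)}{\varepsilon^2}\Big)\leq r\leq C\Big(n+\frac{A_n(f)}{\varepsilon^2}\Big).
\]
\end{thm}

\begin{proof}
Take $m=n$. For the upper bound, apply Theorem \ref{thm:upper} with $\delta$ a sufficiently small fixed multiple of $\varepsilon$. The hypothesis on $\varepsilon$ ensures \eqref{eq:standing}. For the lower bound, apply Theorem \ref{thm:lower} with $\delta=\varepsilon/c_0$, and use $r\geq n$.
\end{proof}

There is also a simple lower bound which holds whether or not the projections dominate any $Q_n$. The trace argument is of the kind introduced by Voiculescu in \cite{voiculescu}.

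\begin{prop}\label{prop:length}
Let $f$ be continuous, and let $P_k$ be finite rank projections on $H^2$ tending strongly to $I$. Then
\[
\liminf_{k\to\infty}\ (\rank P_k)\,\|[P_k,T_f]\|\geq\frac{\operatorname{length}(f)}{4\pi},
\]
where the length, or total variation, of $f$ may be infinite.
\end{prop}

\begin{proof}
For $j>0$ we have $[T_f,T_{e_j}]=Q_jT_{fe_j}$, which has trace $j\hat f(-j)$. Taking adjoints and linear combinations, we see that for each trigonometric polynomial $p$ the commutator $[T_f,T_p]$ has finite rank and trace $\frac1{2\pi i}\int fp'\,d\theta$. This trace is the limit of
\[
\tr(P_k[T_f,T_p])=\tr([P_k,T_f]T_p),
\]
whose modulus is at most $2(\rank P_k)\|[P_k,T_f]\|\,\|p\|_\infty$. Now take the supremum over $\|p\|_\infty\leq1$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{H\"older Symbols and Rates of Convergence}

What remains is plane geometry. For $0<\alpha\leq1$, let $\mathcal F_\alpha$ be the set of symbols $f$ which have no winding and satisfy $[f]_\alpha\leq1$.

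\begin{lem}\label{lem:area}
Let $f\in\mathcal F_\alpha$, and let $m$ be a power of $2$.
\begin{enumerate}
\item If $\alpha<1/2$, then $A_m(f)\leq C_\alpha m^{1-2\alpha}$. If $\alpha=1/2$, then $A_m(f)\leq C\log m$.
\item If $\alpha>1/2$ and $c_0\delta=(2\pi/m)^\alpha$, then $K_m(f,\delta)\leq C_\alpha$.
\end{enumerate}
\end{lem}

\begin{proof}
The cycle $f_{2k}-f_k$ is a sum of $k$ triangles, each of area at most $(2\pi/k)^{2\alpha}$. Thus $|w_{2k}-w_k|$ is at most the sum of their indicator functions. Since $w_1=0$, summing over $k=1,2,4,\ldots,m/2$ proves (1).

For (2) we sum in the other direction. The set $f(\T)$ has area zero, because it is covered by $k$ discs of radius $(2\pi/k)^\alpha$ for every $k$. At each point outside it, $w_k$ is zero for large $k$. Hence, almost everywhere,
\[
|w_m|\leq\sum_{l\geq0}|w_{2^{l+1}m}-w_{2^lm}| .
\]
The triangles in this sum which come from the arc $[\theta_j,\theta_{j+1}]$ lie within $c_0\delta$ of $z_j$. Their total area is at most $\sum_l2^l(2\pi/(2^lm))^{2\alpha}\leq C_\alpha\delta^2$. At most $\nu(\lambda,2\delta)$ arcs therefore contribute to the integral over $B(\lambda,\delta)$, and each contributes at most $C_\alpha\delta^2$.
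\end{proof}

For $n\geq2$ define
\begin{align*}
r_\alpha(n)&=\sup_{f\in\mathcal F_\alpha}\ \inf\{\|[P,T_f]\|:P\geq Q_n,\ \rank P\leq2n\},\\
s_\alpha(n)&=\sup_{f\in\mathcal F_\alpha}\ \inf\{\|[P,T_f]\|:Q_n\leq P\leq Q_{2n}\},
\end{align*}
where $P$ ranges over projections. Clearly $r_\alpha(n)\leq s_\alpha(n)$.

\begin{thm}[Rates]\label{thm:holder}
Let $n\geq2$.
\begin{enumerate}
\item For every continuous $f$ with no winding, there is a projection $Q_n\leq P\leq Q_{2n}$ with $\|[P,T_f]\|\leq C\omega_f(n^{-1/2})$.
\item $r_\alpha(n)\asymp n^{-\alpha}$ for $\alpha\neq1/2$, and $r_{1/2}(n)\asymp(\log n/n)^{1/2}$.
\item $s_\alpha(n)\asymp n^{-\alpha}$ for $\alpha>1/2$, and $s_\alpha(n)\asymp n^{-\alpha/2}$ for $\alpha\leq1/2$.
\end{enumerate}
The implied constants in {\rm(2)} and {\rm(3)} depend only on $\alpha$.
\end{thm}

\begin{proof}
{\em Upper bounds.} For bounded $n$ take $P=Q_n$, and use $\|[Q_n,T_f]\|\leq\omega_f(\pi)$ and the subadditivity of $\omega_f$. For large $n$ we apply Theorem \ref{thm:upper}.

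In (1) we may assume that $f$ is not constant. Take $m$ to be the integer part of a small fixed multiple of $\sqrt n$, and $c_0\delta=\omega_f(2\pi/m)$. By \eqref{eq:load}, $\ell\leq Cm^2\leq n$. This proves (1), and with it the upper bound on $s_\alpha$ for $\alpha\leq1/2$.

In the other cases let $m$ be the largest power of $2$ below a small multiple of $n$, the multiple depending on $\alpha$. Take $c_0\delta=(2\pi/m)^\alpha$ if $\alpha\neq1/2$, and $c_0\delta=(2\pi\log m/m)^{1/2}$ if $\alpha=1/2$. Lemma \ref{lem:area} gives $\rank P\leq2n$ when $\alpha\leq1/2$, and $\ell\leq n$ when $\alpha>1/2$.

{\em The lower bound $n^{-\alpha}$.} Let $F(\theta)=2\cos n\theta$. This has no winding, and $[F]_\alpha\leq4n^\alpha$. If $U=T_{e_n}$, then $T_FQ_n=UQ_n$ and $(T_F^2-I)Q_n=U^2Q_n$. For $P\geq Q_n$ it follows that
\[
\|P^\perp Q_{3n}\|\leq\|[P,T_F]\|+\|[P,T_F^2]\|\leq5\|[P,T_F]\| .
\]
The left side is $1$ if $\rank P\leq2n$. Hence $s_\alpha(n)\geq r_\alpha(n)\geq n^{-\alpha}/20$.

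It now suffices to prove the two remaining lower bounds for large $n$. Both use a Peano curve traversed out and back. For any point $z$ of the closed unit disc there is a map $\beta_z$ from $[0,\pi]$ onto that disc, with $\frac12$-H\"older constant at most $C$, such that $\beta_z(0)=z$ and $\beta_z(\pi-t)=\beta_z(t)$. The polygon through equally spaced values of $\beta_z$, endpoints included, retraces itself and so contributes nothing to winding numbers. Note also that a symbol whose range is a closed disc has no winding.

{\em The lower bound on $r_{1/2}$.} Let $m$ be the largest power of $2$ with $m\leq n$. Define
\[
F(\theta)=\sum_{1\leq2^l\leq m/8}2^{-l/2}e^{i2^{l+1}\theta}\qquad(0\leq\theta\leq\pi).
\]
This lacunary sum has modulus less than $4$ and $\frac12$-H\"older constant at most $C$. On $[\pi,2\pi]$ put $F(\theta)=4\beta_{F(0)/4}(\theta-\pi)$. Then $F$ has no winding and $[F]_{1/2}\leq C$. The signed area of its inscribed $m$-gon is
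\[
\frac12\sum_{j=0}^{m/2-1}\operatorname{Im}(\overline{z_j}z_{j+1})=\frac m4\sum_{1\leq2^l\leq m/8}2^{-l}\sin\frac{4\pi2^l}m\geq2(\log_2m-2).
\]
Given $P\geq Q_n$ of rank at most $2n$, apply Theorem \ref{thm:lower}(1) with $c_0\delta=\omega_F(2\pi/m)+\|[P,T_F]\|$. We obtain
\[
\log n\leq Cn\big(n^{-1/2}+\|[P,T_F]\|\big)^2,
\]
and so $\|[P,T_F]\|\geq c(\log n/n)^{1/2}$ for large $n$.

{\em The lower bound on $s_\alpha$ for $\alpha\leq1/2$.} For an integer $M\geq1$ define
\[
F(\theta)=\begin{cases}e^{2iM\theta},&0\leq\theta\leq\pi,\\ \beta_1(M(\theta-\pi)),&\pi\leq\theta\leq\pi+\pi/M,\\ 1,&\pi+\pi/M\leq\theta\leq2\pi.\end{cases}
\]
This symbol has no winding, and $\omega_F(t)\leq C\min(1,Mt)^{1/2}$. In particular $[F]_\alpha\leq CM^\alpha$. Take $\delta=1/4$ and $m=2bM$, where the integer $b\geq3$ is an absolute constant so large that \eqref{eq:standing} holds. The first part of the inscribed polygon is a regular $b$-gon traversed $M$ times, so $w_m=M$ almost everywhere on $B(0,1/4)$. Only samples from the second part can lie within $1/2$ of the origin, so $\nu(0,1/2)\leq b+1$. Thus $K_m(F,1/4)\geq cM$.

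If $m\leq n$, $Q_n\leq P\leq Q_{2n}$ and $\|[P,T_F]\|\leq c_0/4$, then Theorem \ref{thm:lower}(2) gives $M^2\leq Cn$. Let $M$ be the least positive integer which violates this inequality. For large $n$ we have $m\leq n$, so every such $P$ must satisfy $\|[P,T_F]\|>c_0/4$. Dividing $F$ by $[F]_\alpha$ gives $s_\alpha(n)\geq cM^{-\alpha}\geq cn^{-\alpha/2}$.
\end{proof}

Here is the resulting statement about the finite section method. We write $\sigma^{(\varepsilon)}(X)=\{\lambda:\|(\lambda-X)^{-1}\|\geq1/\varepsilon\}$, with the usual convention on the spectrum, and we regard $PXP$ as acting on the range of $P$.

\begin{thm}[Finite Sections]
Let $f$ be continuous and have no winding. The construction of Section 4 gives increasing projections $Q_{2^k}\leq P_k\leq Q_{2^{k+1}}$, $k\geq1$, for which $\varepsilon_k=\|[P_k,T_f]\|$ has these properties:
\begin{enumerate}
\item $\varepsilon_k\leq C\omega_f(2^{-k/2})$. If $[f]_\alpha<\infty$ for some $\alpha>1/2$, the projections may instead be chosen so that $\varepsilon_k\leq C_\alpha[f]_\alpha2^{-k\alpha}$.
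\item If $T_f$ is invertible and $\varepsilon_k\|T_f^{-1}\|<1$, then $P_kT_fP_k$ is invertible, and the solutions of $T_fx=y$ and $P_kT_fP_kx_k=P_ky$ satisfy
\[
\|x-x_k\|\leq\|T_f^{-1}\|\big(\|y-Q_{2^k}y\|+\varepsilon_k\|x_k\|\big).
\]
\item $\sigma^{(\varepsilon)}(P_kT_fP_k)\subset\sigma^{(\varepsilon+\varepsilon_k)}(T_f)$ for every $\varepsilon>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (1) is contained in the proof of Theorem \ref{thm:holder}. Parts (2) and (3) hold for any asymptotically commuting filtration, with $P_k$ in place of $Q_{2^k}$, by \cite[Propositions 4.2 and 4.5]{brown}. Finally, $\|y-P_ky\|\leq\|y-Q_{2^k}y\|$.
\end{proof}

\begin{rem}
The ordinary sections $Q_nT_fQ_n$ of an invertible Toeplitz operator with continuous scalar symbol are already stable \cite{BoS}. The advantage of the $P_k$ is that they asymptotically commute with all of $C^*(T_f)$. Estimates of the same order therefore hold for every polynomial in $T_f$ and $T_f^*$, and for every square matrix of such polynomials.
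\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Quasidiagonal Band Operators}

Let $(e_x)_{x\geq0}$ now be the canonical basis of $l^2(\N)$, and let $Q_n$ project onto its first $n$ vectors. An operator $T$ has {\em band width at most $d$} if its matrix entries $T_{x,y}$ vanish for $|x-y|>d$. Listing $\Z$ as $0,-1,1,-2,2,\ldots$ at most doubles the band width, so bilateral band operators are included in what follows.

There is no longer a symbol, and we have no formula for the projections. Instead we show that, at a given accuracy, finitely many projections serve as templates for all band operators, and that Berg's technique carries a template to where it is needed. The finiteness comes from Higman's lemma \cite{higman}:

\begin{quote}
Every set of finite words over a finite alphabet has a finite subset such that each word of the set contains a member of the subset as a (not necessarily contiguous) subsequence.
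\end{quote}

Fix $d\geq1$ and an integer $\ell\geq d$. For $T$ of band width at most $d$, record the $x$th column and row as
\[
t(x)=(T_{x+i,x},T_{x,x+i})_{|i|\leq d},
\]
where entries with a negative index are zero. The $j$th {\em block} is the set of integers in $[j\ell,(j+1)\ell)$. Let $W_j(T)$ be the list of the values $t(x)$ as $x$ runs through blocks $j$ and $j+1$.

\begin{lem}\label{lem:transplant}
Let $T$ and $T'$ have band width at most $d$ and entries of modulus at most $1$. Suppose that there are integers $0=p_0<p_1<\cdots<p_{s-1}$ with $W_j(T')=W_{p_j}(T)$ for $0\leq j<s$. Then for each projection $Q_\ell\leq P'\leq Q_{s\ell}$ there is a projection $P\geq Q_\ell$ of the same rank with
\[
\|[P,T]\|\leq\|[P',T']\|+Cd^2/\ell .
\]
\end{lem}

\begin{proof}
Put $a_j=(p_j-j)\ell$ for $0\leq j<s$, and set $a_{-1}=0$ and $a_s=a_{s-1}$. This sequence is nondecreasing. For $x$ in block $j$, where $0\leq j\leq s$, let $\vartheta_x=\pi(x-j\ell)/(2\ell)$ and define
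\[
Ve_x=\begin{cases}e_{x+a_j},&a_{j-1}=a_j,\\ \cos\vartheta_x\,e_{x+a_{j-1}}+\sin\vartheta_x\,e_{x+a_j},&a_{j-1}<a_j.\end{cases}
\]
Different vectors $Ve_x$ have disjoint supports. Hence $V$ is an isometry on the range of $Q_{(s+1)\ell}$, and it is the identity on the range of $Q_\ell$.

Write $Ve_x=\sum_ac_a(x)e_{x+a}$, the sum being over the distinct values $a$ of the sequence $(a_j)$. Each $c_a$ is $\pi/(2\ell)$-Lipschitz on $[0,(s+1)\ell)$. On the set of pairs $(x,a)$ with $c_a(x)\neq0$, the map $(x,a)\mapsto x+a$ is injective, and column and row $x$ of $T'$ agree with column and row $x+a$ of $T$. Thus for $x<s\ell$,
\[
(TV-VT')e_x=\sum_{|i|\leq d}\sum_aT'_{x+i,x}\big(c_a(x)-c_a(x+i)\big)e_{x+i+a},
\]
where terms with $x+i<0$ are omitted. For fixed $i$, the corresponding matrix has at most four nonzero entries in each column and two in each row, all of modulus at most $\pi d/(2\ell)$. Therefore $\|(TV-VT')Q_{s\ell}\|\leq Cd^2/\ell$. The same argument applies to $T^*$ and $T'^*$.

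Let $P=VP'V^*$. The range of $T'P'$ lies in the domain of $V$, and there $P^\perp V=V(I-P')$. Hence
\[
\|P^\perp TP\|=\|P^\perp TVP'\|\leq\|(I-P')T'P'\|+Cd^2/\ell .
\]
The same holds for the adjoints, which proves the lemma.
\end{proof}

\begin{thm}[Uniform Rank Control]\label{thm:band}
For each $d\geq1$ and $\varepsilon>0$ there is an integer $\Delta=\Delta(d,\varepsilon)$ with the following properties. Let $T$ have band width at most $d$ and norm at most $1$, and let $n\geq0$.
\begin{enumerate}
\item For every finite rank projection $P_0\geq Q_n$ there is a projection $P\geq Q_n$ with $\rank P\leq n+\Delta$ and $\|[P,T]\|\leq\|[P_0,T]\|+\varepsilon/2$.
\item If $T$ is quasidiagonal, there is a projection $P\geq Q_n$ with $\rank P\leq n+\Delta$ and $\|[P,T]\|\leq\varepsilon$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $\varepsilon'=\varepsilon/10$, and choose $\ell\geq d$ so that the error in Lemma \ref{lem:transplant} is at most $\varepsilon'$. We begin with three reductions for (1).

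First, changing $T$ by at most $\varepsilon'$ in norm, we may assume that its entries lie in a finite subset $\Lambda\ni0$ of the closed unit disc which depends only on $d$ and $\varepsilon$. Second, perturbing $P_0-Q_n$ inside the kernel of $Q_n$, we may assume that $P_0\leq Q_N$ for some $N$, at a cost of $\varepsilon'$ in the commutator. Third, we may assume that $n=\ell$. If $n>\ell$, delete the first $n-\ell$ coordinates. If $n<\ell$, add $\ell-n$ initial coordinates, on which $T$ is zero and all projections are the identity. Since $\ell\geq d$, neither operation changes $\|[P,T]\|$ or $\rank P-n$ for projections $P\geq Q_n$.

Consider now all triples $(T,P,s)$ in which $T$ has band width at most $d$ and entries in $\Lambda$, and $Q_\ell\leq P\leq Q_{s\ell}$. To such a triple associate the word
\[
W_0(T)\,W_1(T)\cdots W_{s-1}(T),
\]
and mark its first letter with the integer $\lceil\|[P,T]\|/\varepsilon'\rceil$. Since $\|T\|\leq2d+1$, the marked and unmarked letters form a finite alphabet. Apply Higman's lemma to the set of all these words, and choose one triple for each word in the resulting finite subset. Let $\Delta$ be the largest rank of the projections in the chosen triples.

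The word of the given pair $T,P_0$ contains the word of a chosen triple $(T',P',s)$ as a subsequence. Only first letters are marked, so they correspond to each other, and $\|[P',T']\|\leq\|[P_0,T]\|+\varepsilon'$. Lemma \ref{lem:transplant} gives a projection $P\geq Q_\ell$ of rank at most $\Delta$ with $\|[P,T]\|\leq\|[P_0,T]\|+2\varepsilon'$. Undoing the reductions costs a further $3\varepsilon'$. This proves (1).

If $T$ is quasidiagonal, there are finite rank projections which almost commute with $T$ and almost contain the range of $Q_n$. A small perturbation of one of them gives $P_0\geq Q_n$ with $\|[P_0,T]\|\leq\varepsilon/2$. So (2) follows from (1).
\end{proof}

The proof does not bound the size of the templates. They must be very large, even for weighted shifts.

\begin{prop}
For all sufficiently small $\varepsilon>0$ there is a quasidiagonal unilateral weighted shift $T$ of norm $1$ such that every projection $P\geq Q_1$ with $\|[P,T]\|\leq\varepsilon$ has rank at least $2^{c/\varepsilon}$.
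\end{prop}

\begin{proof}
Let $k\geq1$. Take a de Bruijn word $\alpha_0\cdots\alpha_{2^k+k-2}$ in the letters $1/2$ and $1$, so that each word of length $k$ occurs in it exactly once as a contiguous subword. Put $\alpha_x=0$ for larger $x$, and let $Te_x=\alpha_xe_{x+1}$. This operator has finite rank, so it is quasidiagonal.

For $a\in\{1/2,1\}$, let $U_a$ send $e_x$ to $e_{x+1}$ if $\alpha_x=a$, and to $0$ otherwise. Each $U_a$ is a fixed linear combination of $T$ and $TT^*T$, so $\|[P,U_a]\|\leq C\varepsilon$. For $x<2^k$, the projection onto $\C e_x$ is $X^*X$, where $X=U_{\alpha_{x+k-1}}\cdots U_{\alpha_x}$. Its commutator with $P$ has norm $s_x(1-s_x^2)^{1/2}$, where $s_x=\|P^\perp e_x\|$. Take $k$ to be the integer part of a small fixed multiple of $1/\varepsilon$. Then, for $x<2^k$,
\[
s_x(1-s_x^2)^{1/2}\leq Ck\varepsilon\leq\tfrac1{10},\qquad s_{x+1}\leq s_x+\|[P,U_{\alpha_x}]\|\leq s_x+\tfrac1{10}.
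\]
Since $s_0=0$, induction gives $s_x\leq1/5$ for all $x<2^k$. Hence $\rank P\geq\sum_{x<2^k}(1-s_x^2)\geq2^{k-1}$.
\end{proof}

\begin{rem}
Part (1) of Theorem \ref{thm:band} is stable under small perturbations of $T$. By Jackson's theorem it therefore also gives uniform rank control for quasidiagonal block Toeplitz operators of norm at most one with a given block size and modulus of continuity. We do not know an analogue of the area formula \eqref{eq:main} for matrix-valued symbols, nor any explicit upper bound for $\Delta(d,\varepsilon)$.
\end{rem}

\end{document}
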